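\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,natbib}

\renewcommand{\hat}{\widehat}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{How much power can a test of discrete convexity guarantee?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all sufficiently small $c>0$, we determine, up to constant factors in the exponent, the largest asymptotic power that a test of uniform level $\alpha$ can guarantee against probability mass functions at $\ell_2$-distance at least $c/\sqrt n$ from convexity. It is $\alpha+\exp(-\Theta(c^{-2/3}))$ if the finite support is unknown, and $\alpha+\exp(-\Theta(\log^2(1/c)))$ if it lies in a fixed set $\{0,\dots,S\}$ with $S\ge2$. One formula covers the whole transition. The tests that attain it are randomized and depend on $c$. With unknown support, the guaranteed power of the two least-squares tests of Balabdaoui, Durot and Koladjo tends to zero for every $c<1$.
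\end{abstract}

\section{The testing problem}\label{sec: pb}

Motivated by the estimation of a number of species, \cite{BDK} built two tests of convexity for a probability mass function (pmf) with unknown finite support, and proved that they have the correct asymptotic level at each such convex pmf. Further tests are due to \cite{GH} and \cite{BN}; the latter paper also gives power guarantees that depend on the size of the support. \cite{CDGR} bound the sample size needed in total variation, for fixed error probabilities. Here we ask how far the power of such tests can be raised at the scale $n^{-1/2}$ on which the least-squares statistic operates. An obstruction has been known since \cite{Leh}: a hypothesis made of several inequalities may admit no nontrivial unbiased test, see \cite{McC} for multinomial models. We measure this obstruction, and show how it depends on what is known about the support.

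Let $X_1,\dots,X_n$ be i.i.d.\ with pmf $p$ on $\NN=\{0,1,\dots\}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $\ell_2$ inner product and norm, and $x_-=\max(-x,0)$. For $k\ge1$, let $\psi_k$ take the values $1,-2,1$ at $k-1,k,k+1$ and vanish elsewhere, and put $\Delta p(k)=\langle p,\psi_k\rangle$. The set $\mathcal C_1$ of convex pmfs is defined by $\Delta p(k)\ge0$ for all $k\ge1$. It contains the triangular pmfs $\mathcal T_k(i)=2(k-i)_+/(k(k+1))$, and $\Delta\mathcal T_k$ vanishes except at $k$. Let
$$D(p)=\inf_{q\in\mathcal C_1}\|p-q\|.$$
We denote by $\mathcal P_S$ the set of pmfs supported in $\{0,\dots,S\}$, and by $\mathcal P_\infty$ the set of all finitely supported pmfs. Thus $S=\infty$ stands for an unknown finite support.

A test is a function $\phi$ of the sample with values in $[0,1]$. For $\alpha\in(0,1)$, the best guaranteed power is
$$\beta_{n,S}(c)=\sup_\phi\ \inf\big\{\EE_p\phi:\ p\in\mathcal P_S,\ D(p)\ge c/\sqrt n\big\},$$
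where $\phi$ ranges over the tests such that $\EE_p\phi\le\alpha$ for all $p\in\mathcal P_S\cap\mathcal C_1$. We leave aside $S=1$, which is a one-sided binomial problem. Define
$$\Psi(S,c)=S\log S\;\log^2\Big(1+\frac{1}{c^{1/3}\sqrt{S\log S}}\Big),\qquad \Psi(\infty,c)=c^{-2/3},$$
and note that $\Psi(S,c)$ increases to $\Psi(\infty,c)$ as $S\to\infty$.

\begin{theorem}\label{theo: main}
There are absolute constants $c_0,\kappa,C>0$ such that for all $\alpha\in(0,1)$, $c\in(0,c_0]$ and $S\in\{2,3,\dots\}\cup\{\infty\}$,
$$\alpha+\min(\alpha,1-\alpha)\,e^{-C\Psi(S,c)}\le\liminf_{n\to\infty}\beta_{n,S}(c)\le\limsup_{n\to\infty}\beta_{n,S}(c)\le\alpha+e^{-\kappa\Psi(S,c)}.$$
\end{theorem}

Hence the level can be beaten for every $c>0$, even without a bound on the support. But already on three points, the gain is smaller than every power of $c$ as $c\to0$. Knowing a bound $S$ lowers the order of the exponent if and only if $S\log S=o(c^{-2/3})$.

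\section{Bounding the power of an arbitrary test}

The last inequality in Theorem \ref{theo: main} follows from the next result.

\begin{theorem}\label{theo: bound}
There are absolute constants $c_0,\kappa>0$ such that, for $c\in(0,c_0]$ and $2\le S\le\infty$, we have $\beta_{n,S}(c)\le\alpha+e^{-\kappa\Psi(S,c)}$ for all sufficiently large $n$.
\end{theorem}

The bound extends in the limit to tests whose maximal type I error $\alpha_n$ tends to $\alpha$, since these can be multiplied by $\min(1,\alpha/\alpha_n)$. It does not cover tests whose level is controlled only pointwise.

Lower bounds for shape hypotheses are usually obtained from two product priors with matching moments, as in \cite{JN}, \cite{BCG} and \cite{CKZ}, who consider fixed error probabilities. Our question is also close to the representation of an orthant by the sign of a polynomial. \cite{She} found the optimal order of the degree for the intersection of two majority functions. \citet[Lemma 4.1]{BJ} bound the coefficients of polynomials that nearly represent an orthant, with an exponent quadratic in the degree; this is the closest result we know to the case of a fixed $S$.

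Two features require a different argument here. The dependence on the number of constraints must be sharp, and a departure in $\ell_2$ may be shared among many constraints, no single violation being large enough to count. We therefore let the prior depend on the test: it is the product measure that solves an extremal problem for the power function.

\section{Attaining the bound}\label{sec: tests}

Our tests use unbiased estimators of smooth functions of the second differences, a device that goes back at least to \cite{LNS}. For finite $S$ we combine it with the rational functions of \cite{New}, and clear denominators as in \cite{BRS}. \cite{KS} used rational functions and Chebyshev polynomials separately for intersections of half-spaces with a margin. We need a product of the two kinds of approximation.

Put $B=2705^2$, and let $q_j$ be the pmf of $\lfloor X_1/B^j\rfloor$ and $m_j=2^{-j}n/20$ for $j\ge0$. An index $i=(j,k)$ with $k\ge1$ is called inner if $k\le m_j^{1/3}$, and outer otherwise. Let $V_i=\langle q_j,\psi_k^2\rangle$, and let $\hat V_i$ be its empirical version based on the first $\lfloor n/2\rfloor$ observations. Set $w_i=\hat V_i+m_j^{-1/3}$ for inner indices, $w_i=1$ for outer indices, and
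$$\xi_i=\sqrt{m_j/w_i}\;\Delta q_j(k),\qquad \omega_i=4^{-j}w_i.$$
From the remaining observations, form disjoint subsamples of independent Poisson sizes: one of mean size $m_j$ for each $j$ and each residue modulo 3. For an entire function $g$, define
$$\hat g_i=\sum_{l\ge0}g^{(l)}(0)E_{i,l},$$
where $E_{i,l}$ is the $l$-th elementary symmetric polynomial in the numbers $\psi_k(\lfloor X/B^j\rfloor)/\sqrt{m_jw_i}$, with $X$ running over the subsample attached to $j$ and the residue of $k$. This is an estimator of $g(\xi_i)$.

Let $A=C_0/c$, where $C_0$ is an absolute constant fixed in the proof. For an unknown support, take the function $\chi$ of Lemma \ref{lem: chi} with $\tau=A^{1/3}$, and set
\begin{gather}
f(x)=A^2\int_x^\infty(s-x)\chi(s)\,ds,\qquad f^\circ(x)=A^2x^2,\nonumber\\
W=\sum_{i\text{ inner}}\omega_i\hat f_i+\sum_{i\text{ outer}}\omega_i\hat{f^\circ}_i.\label{eq: W1}
\end{gather}
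For finite $S$, put $Y=10^5S$ and $\Lambda=A(Y\log Y)^{-3/2}$. If $\Lambda<2$, we use \eqref{eq: W1} again. Otherwise we take the functions $P,Q$ of Lemma \ref{lem: rational}, the set $I=\{(j,k):1\le k\le S/B^j\}$, and
\begin{equation}\label{eq: W2}
W=\sum_{i\in I}\Big(\omega_i+\frac1S\Big)\hat P_i\prod_{i'\in I\setminus\{i\}}\hat Q_{i'}-100\prod_{i\in I}\hat Q_i.
\end{equation}
Given $t>0$, let $U=\max(-1,\min(W/t,1))$, with $U=0$ if there are too few observations to form the subsamples. With $u_n$ the supremum of $\EE_pU$ over $\mathcal P_S\cap\mathcal C_1$, the test is
$$\phi_n=\alpha+\tfrac12\min(\alpha,1-\alpha)\,\big(\EE[U\mid X_1,\dots,X_n]-u_n\big).$$
It has level $\alpha$ on $\mathcal P_S\cap\mathcal C_1$ for every $n$ by construction.

\begin{theorem}\label{theo: test}
There are absolute constants $c_0,C_0,C>0$ such that, for $c\in(0,c_0]$, $2\le S\le\infty$ and a suitable $t=t(S,c)$,
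$$\liminf_{n\to\infty}\ \inf\big\{\EE_p\phi_n:\ p\in\mathcal P_S,\ D(p)\ge c/\sqrt n\big\}\ge\alpha+\min(\alpha,1-\alpha)\,e^{-C\Psi(S,c)}.$$
\end{theorem}

Theorems \ref{theo: bound} and \ref{theo: test} together give Theorem \ref{theo: main}. The tests serve to show that the bound is sharp. Their constants are far too large for practical use.

\section{Comparison with the least-squares tests}

We recall the tests of \cite{BDK}. Let $p_n$ be the empirical pmf, $\hat p_n$ its projection on $\mathcal C_1$ and $S_n=\max_iX_i$. Given the sample, let $g_n$ be a centered Gaussian vector indexed by $\{0,\dots,S_n+1\}$ with covariance $\mathrm{diag}(p_n)-p_np_n^T$. Both tests reject if $T_n=\sqrt n\|p_n-\hat p_n\|$ exceeds the conditional $(1-\alpha)$-quantile of the distance from $g_n$ to a cone. For the second test, the cone is given by $\Delta g(k)\ge0$ for $1\le k\le S_n$. The first test keeps only the constraints for which $\Delta\hat p_n(k)\le v_n$, where $v_n\to0$ and $\sqrt n\,v_n\to\infty$.

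\begin{theorem}\label{theo: LS}
Let $\alpha\in(0,1)$ and $0<c<1$. For either test, and any such sequence $(v_n)$, the infimum of the power over $\{p\in\mathcal P_\infty: D(p)\ge c/\sqrt n\}$ tends to zero as $n\to\infty$.
\end{theorem}

Thus, for small $c$, the guaranteed power of these tests can be raised from zero to strictly above $\alpha$, though not by tuning $v_n$. No test of uniform level can raise it beyond $\alpha+\exp(-\kappa c^{-2/3})$.

\section{Proofs}

Below, $C$ and $\kappa$ are positive absolute constants that may change from line to line. We write $\check f(x)=f(-x)$, and $\langle\cdot,\cdot\rangle_\mu$, $\|\cdot\|_\mu$ for the inner product and norm of the real space $L^2(\mu)$. We use Bernstein's inequality: if $g$ is entire of exponential type at most $\tau$ and $|g|\le H$ on $\RR$, then $|g^{(l)}|\le H\tau^l$ on $\RR$.

\subsection{Preparatory lemmas}

The first three lemmas are used for Theorem \ref{theo: bound}, and the other four for Theorem \ref{theo: test}.

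\begin{lemma}\label{lem: reduction}
Let $S=d=2$, or let $12\le S<\infty$ and $d=\lfloor S/6\rfloor$. Fix $M>0$ and let $n$ be large enough, depending on $S$ and $M$. If $\beta_{n,S}(c)>\alpha+\delta$, there is a polynomial $F$ on $[-M,M]^d$ such that $F\le0$ on $[0,M]^d$, $F(x)\ge\delta$ whenever $\|x_-\|\ge Cc\sqrt d$, and all partial derivatives of order $l\ge1$ are bounded by $\sqrt{l!}$.
\end{lemma}

\noindent\textbf{Proof:} We use pmfs $p_x=p_*+n^{-1/2}\sum_{i=1}^dx_iu_i$, where $p_*$ has support $\{0,\dots,S\}$ and each $u_i$ sums to zero. For large $n$, we have $p_x\ge p_*/2$ for all $x\in[-M,M]^d$.

If $S=2$, take $p_*=\mathcal T_3$ and $u_i=(\mathcal T_i-\mathcal T_3)/2$. Then $\sum_ku_i(k)^2/p_*(k)\le1/4$, $\Delta p_x(1)=x_1/(2\sqrt n)$ and $\Delta p_x(2)=x_2/(6\sqrt n)$. Moreover, $D(p)\ge(\Delta p(k))_-/\sqrt6$ for every $p$ and $k$.

If $S\ge12$, take $k_i=3i-2$ and $u_i=\psi_{k_i}/(6\sqrt S)$. Let $p_*$ be the midpoint between $\mathcal T_{S+1}$ and the average of the $\mathcal T_k$ with $k\le S+1$, $k\notin\{k_1,\dots,k_d\}$. The $u_i$ have disjoint supports in $[0,S/2]$, where $p_*\ge1/(2S+2)$. We have $\Delta p_x(k_i)=x_i/\sqrt{nS}$, and the other second differences are nonnegative for large $n$. Bessel's inequality gives $D(p_x)^2\ge\|x_-\|^2/(6nS)$.

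In both cases, $p_x$ is convex if $x\in[0,M]^d$, $\sqrt nD(p_x)\ge\kappa\|x_-\|/\sqrt d$, and $\sum_ku_i(k)^2/p_x(k)\le1$. Take a test $\phi$ of level $\alpha$ with guaranteed power at least $\alpha+\delta$, and put $F(x)=\EE_{p_x}\phi-\alpha$. It remains to bound the derivatives. The scores $s_i=u_i/(\sqrt n\,p_x)$ are centered with variance at most $1/n$, and
$$\partial_{i_1}\cdots\partial_{i_l}F(x)=\EE_{p_x}\Big[\phi\sum s_{i_1}(X_{t_1})\cdots s_{i_l}(X_{t_l})\Big],$$
where the sum is over distinct $t_1,\dots,t_l$. Two terms are orthogonal unless they involve the same observations. There are at most $n^ll!$ such ordered pairs, each contributing at most $n^{-l}$ to the second moment of the sum. The Cauchy--Schwarz inequality concludes. \hfill$\Box$

\medskip

The next lemma constructs a measure for which reflection changes the norm of a polynomial by a controlled factor. It uses the log-normal law, in the spirit of Stieltjes' example of an indeterminate moment problem.

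\begin{lemma}\label{lem: measure}
Let $\lambda\ge1/30$, and let $\ell$ exceed a large absolute constant. Put
$$\Gamma=e^{\pi^2\lambda/4},\qquad\eps=e^{-\lambda\ell^2/20},\qquad r=\lfloor\lambda\ell/100\rfloor.$$
For all $b>0$ and integers $N\ge1$, there are measures $\mu_0$ on $[be^{-3\ell},be^{-\ell}]$ and $\mu_1$ with support $[0,bN^2]$ such that, with $\mu=\mu_0+\mu_1$:
\begin{enumerate}
\item[(i)] $1/2\le\mu(\RR)\le2$ and $\int x^{2r}d\mu\le2b^{2r}$;
\item[(ii)] for every polynomial $f$ of degree at most $N$,
$$\|\check f\|_{\mu_0}\le\Gamma(\|f\|_{\mu_0}+\eps\|f\|_\mu),\qquad\|f\|_{\mu_0}\le\Gamma(\|\check f\|_{\mu_0}+\eps\|f\|_\mu);$$
\item[(iii)] for every polynomial $f$ of degree less than $r$, $\|f\|_{\mu_1}\le\eps\|f\|_{\mu_0}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} By scaling we may take $b=1$. Let $\nu$ be the law of $\exp(-2\ell+Z/\sqrt\lambda)$ with $Z$ standard Gaussian, and let $\mu_0$ be its restriction to $[e^{-3\ell},e^{-\ell}]$. Let $\omega$ be the image of the standard Cauchy law under $x(w)=N^2\sin^2(w/N)$, and put
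$$d\mu_1=\eta(1+x)^{-2r}d\omega,\qquad\eta=e^{-\lambda\ell^2/5}.$$
The mass of $\nu-\mu_0$ is at most $2e^{-\lambda\ell^2/2}$, and (i) follows.

To prove (ii), we first show that every polynomial satisfies
\begin{equation}\label{eq: reflect}
\|\check f\|_\nu\le\Gamma\|f\|_\nu.
\end{equation}
Let $g(u)=f(e^{u-2\ell})e^{-\lambda u^2/4}$ and $J(v)=\int_\RR|g(u+\mathrm iv)|^2du$. By a shift of contour and Plancherel's theorem, $J$ is the Laplace transform of a positive measure, so $J(\pi)^2\le J(0)J(2\pi)$. Up to a common factor, $J(0)$, $J(\pi)$ and $J(2\pi)$ equal $\|f\|_\nu^2$, $e^{\lambda\pi^2/2}\|\check f\|_\nu^2$ and $e^{2\lambda\pi^2}\|f\|_\nu^2$. This gives \eqref{eq: reflect}.

Next, suppose that $|f|\le1$ on the complex unit disc, and let $f_s$ be the part of $f$ of degree less than $s=\lceil\lambda\ell\rceil$. By Cauchy's estimates, $|f-f_s|\le2e^{-\lambda\ell^2}$ on $[-e^{-\ell},e^{-\ell}]$, and $f_s(x)^2\le s^2(1+x^{2s})$ on $\RR$. Since $s/\lambda\le3\ell/2$,
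$$\int x^{2s}d\nu=e^{-4s\ell+2s^2/\lambda}\le e^{-\lambda\ell^2},$$
whence $\|f_s\|_{\nu-\mu_0}\le2se^{-\lambda\ell^2/4}$. Applying \eqref{eq: reflect} to $f_s$ yields
$$\|\check f\|_{\mu_0}\le\Gamma\big(\|f\|_{\mu_0}+4e^{-\lambda\ell^2}+2se^{-\lambda\ell^2/4}\big).$$
As $s\le\lambda\ell^2$ and $\lambda\ell^2$ is large, we obtain by homogeneity, for every polynomial,
\begin{equation}\label{eq: reflect2}
\|\check f\|_{\mu_0}\le\Gamma\Big(\|f\|_{\mu_0}+\eta\max_{|z|\le1}|f(z)|\Big).
\end{equation}

If $f$ has degree at most $N$, then $G(w)=f(x(w))(\sin w/w)^{2r+1}$ is entire of exponential type at most $2r+3$. On $\RR$ we have $(\sin w/w)^2\le2/(1+w^2)$ and $x(w)\le w^2$, so that
$$\int_\RR G(w)^2dw\le2^{2r+1}\pi\eta^{-1}\|f\|_{\mu_1}^2.$$
By the Paley--Wiener theorem, $|G(w)|\le C^r\eta^{-1/2}\|f\|_{\mu_1}$ for complex $|w|\le\pi/2$. On that disc $|\sin w/w|\ge1/2$, and every $|z|\le1$ is the image under $x(\cdot)$ of a point of that disc, namely $N\arcsin(\sqrt z/N)$. Hence $\max_{|z|\le1}|f(z)|\le C^r\eta^{-1/2}\|f\|_{\mu_1}$. Since $C^r\eta^{1/2}\le\eps$, applying \eqref{eq: reflect2} to $f$ and to $\check f$ proves (ii).

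Finally, with $t=e^{-2\ell}$, the density of $\mu_0$ is at least $\kappa e^{-\lambda}/t$ on $[t,2t]$. The Legendre polynomial of degree $j$ is bounded at a real point $u$ by $(2\max(1,|u|))^j$. Expanding $f$ in the Legendre basis of $[t,2t]$, we get for $\deg f<r$ and $x\ge0$,
$$|f(x)|\le Ce^{\lambda/2}r\big(6(1+x)/t\big)^r\|f\|_{\mu_0}\le e^{\lambda+3\ell r}(1+x)^r\|f\|_{\mu_0}.$$
This proves (iii), because $\eta^{1/2}e^{\lambda+3\ell r}\le\eps$. \hfill$\Box$

\begin{lemma}\label{lem: extremal}
Let $d=2$ or $d\ge d_0$, and let $\ell\ge\ell_0$, where $d_0,\ell_0$ are large absolute constants. Take $\mu$ as in Lemma \ref{lem: measure} with $\lambda=\min(\log d,\ell)/(2\pi^2)$, and put $M=bN^2$, $a=be^{-3\ell}$. Let $R$ be a polynomial of degree at most $N$ in each of $d$ variables. Assume that $R>0$ on $[0,M]^d$, and that $R<0$ at every point of $[-M,M]^d$ with at least $de^{-5\ell}$ coordinates in $[-M,-a]$. Then the maximum $\Phi$ of
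$$\cL(f_1,\dots,f_d)=\int R(x)\prod_{i=1}^df_i(x_i)\,d\mu^{\otimes d}(x)$$
over unit vectors of $L^2(\mu)$ is attained at some $(h_1,\dots,h_d)$ for which $\Sigma=\sum_i\|h_i\|_{\mu_0}^2$ satisfies $\Sigma\le3/2$ if $d=2$, and $\Sigma\le d/36$ if $d\ge d_0$.
\end{lemma}

\noindent\textbf{Proof:} The form $\cL$ depends only on the projections of its arguments on the space $\mathcal V$ of polynomials of degree at most $N$, so the maximum is attained. As $R>0$ on $[0,M]^d$, we may take $h_i\ge0$. Maximality in the $i$-th argument gives
\begin{equation}\label{eq: first}
\cL(h_1,\dots,h_{i-1},f,h_{i+1},\dots,h_d)=\Phi\langle f,h_i\rangle_\mu\quad\text{for all }f\in L^2(\mu).
\end{equation}
For $\sigma\in L^2(\mu_0)$, define $\sigma^*\in\mathcal V$ by $\langle f,\sigma^*\rangle_\mu=\langle\check f,\sigma\rangle_{\mu_0}$ for all $f\in\mathcal V$. By Lemma \ref{lem: measure}(ii), $\|\sigma^*\|_\mu\le\Gamma'\|\sigma\|_{\mu_0}$ with $\Gamma'=\Gamma(1+\eps)$. Placing $\sigma^*$ in the $i$-th argument of $\cL$ amounts to evaluating $R$ at $-x_i\le-a$ in that variable and integrating against $\sigma(x_i)d\mu_0(x_i)$. Note that $\Gamma^8=\min(d,e^\ell)$.

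Consider first $d=2$. By \eqref{eq: first}, $h_1$ coincides $\mu$-a.e.\ with the polynomial $\Phi^{-1}\int R(\cdot,x)h_2(x)d\mu(x)$, which is negative on $[-M,-a]$. The same holds for $h_2$. Put $s_i=\|\check h_i\|_{\mu_0}$ and $\sigma_i=-\check h_i/s_i\ge0$. Then $\sigma_i^*=-s_ih_i+g_i$, where $g_i$ is orthogonal to $h_i$ and $\|g_i\|_\mu^2\le\Gamma'^2-s_i^2$. By \eqref{eq: first},
$$0\ge\cL(\sigma_1^*,\sigma_2^*)=s_1s_2\Phi+\cL(g_1,g_2)\ge\Phi\big(s_1s_2-\|g_1\|_\mu\|g_2\|_\mu\big).$$
Thus $s_1^2s_2^2\le(\Gamma'^2-s_1^2)(\Gamma'^2-s_2^2)$, that is, $s_1^2+s_2^2\le\Gamma'^2$. Lemma \ref{lem: measure}(ii) now gives $\Sigma^{1/2}\le\Gamma(\Gamma'+\sqrt2\eps)$. Since $\Gamma^4=\sqrt2$ and $\eps$ is small, $\Sigma\le3/2$.

Now let $d\ge d_0$. For $f\in\mathcal V$ we have $|\langle f,h_i\rangle_{\mu_0}|\le\Gamma\|\check f\|_{\mu_0}+\Gamma\eps\|f\|_\mu$. By the Hahn--Banach theorem in $L^2(\mu_0)\times L^2(\mu)$, there are $\sigma_i$ and $e_i$ with $\|\sigma_i\|_{\mu_0}\le\Gamma$ and $\|e_i\|_\mu\le\Gamma\eps$ such that
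$$\langle f,h_i\rangle_{\mu_0}=\langle f,\sigma_i^*+e_i\rangle_\mu\quad\text{for all }f\in\mathcal V.$$
So, with $\gamma=d\mu_0/d\mu\in[0,1]$, we may replace $\sigma_i^*$ by $\gamma h_i-e_i$ in $\cL$. Put
$$\rho_i=|\sigma_i|^*,\qquad\theta=\frac1{400\,\Gamma^4},\qquad g_i=\max(h_i,\theta|\rho_i|)+\theta|e_i|.$$
Both $\|\rho_i\|_\mu$ and $\|\sigma_i^*\|_\mu$ are at most $2\Gamma^2$, and $\Gamma\eps\le1/200$. Hence
\begin{equation}\label{eq: gi}
\|g_i\|_\mu\le(1+4\theta^2\Gamma^4)^{1/2}+\theta\Gamma\eps\le e^{\theta/100}.
\end{equation}
We bound from both sides the sum of
$$I_1=\cL(g_1+\theta\sigma_1^*,\dots,g_d+\theta\sigma_d^*)\quad\text{and}\quad I_2=\cL(g_1+\theta\rho_1,\dots,g_d+\theta\rho_d).$$
Since $g_i+\theta\rho_i\ge0$, we have $I_2\ge0$. Moreover,
$$g_i+\theta(\gamma h_i-e_i)\ge(1+\theta\gamma)h_i\ge(1+\theta)^\gamma h_i.$$
By \eqref{eq: first}, $\Phi^{-1}R\prod_ih_i\,d\mu^{\otimes d}$ is a probability measure with marginals $h_i^2d\mu$. Jensen's inequality therefore gives $I_1\ge\Phi(1+\theta)^\Sigma$.

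On the other hand, expand $I_1$ and $I_2$ according to the set $J$ of arguments in which $\theta\sigma_i^*$, respectively $\theta\rho_i$, is chosen. The two terms indexed by $J$ add up to
$$\theta^{|J|}\int R(-x_J,x_{J^c})\Big(\prod_{i\in J}\sigma_i(x_i)+\prod_{i\in J}|\sigma_i(x_i)|\Big)\prod_{i\in J}d\mu_0(x_i)\prod_{i\notin J}g_i(x_i)d\mu(x_i).$$
This is nonpositive if $|J|\ge de^{-5\ell}$. For any $J$, it is at most $2\Phi e^{\theta d/100}$, by \eqref{eq: gi} and $2\theta\Gamma^2\le1$. With $u=e^{-5\ell}$, the number of sets with $|J|<ud$ is at most $(e/u)^{ud}\le\exp(de^{-4\ell})$. Consequently,
$$\Sigma\log(1+\theta)\le\log2+\theta d/100+de^{-4\ell}.$$
As $400\,\theta=\max(d^{-1/2},e^{-\ell/2})$, the right-hand side is at most $\theta d/50$ if $d_0$ and $\ell_0$ are large. Since $\log(1+\theta)\ge0.99\,\theta$, we get $\Sigma\le d/36$. \hfill$\Box$

\begin{lemma}\label{lem: scales}
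Let $p\in\mathcal P_\infty$, and let $q_j$ be as in Section \ref{sec: tests}. If $p$ is convex, so is every $q_j$. In general,
$$D(p)^2\le C\sum_{j\ge0}8^{-j}\sum_{k\ge1}(\Delta q_j(k))_-^2.$$
\end{lemma}

\noindent\textbf{Proof:} By \citet[Theorem 1]{DHKR}, the least-squares projection of an empirical pmf on the cone of convex sequences tending to zero is a pmf. By continuity, $D(p)$ is therefore the distance from $p$ to the cone of convex sequences in $\ell_2$, for all $p\in\mathcal P_\infty$. Let $\mathcal G$ be the set of finitely supported $G:\ZZ\to[0,\infty)$ that vanish at all $k\le0$, with $\Delta G$ computed on $\ZZ$. Cone duality gives
\begin{equation}\label{eq: dual}
D(p)=\sup\Big\{-\sum_{k\ge1}G(k)\Delta p(k):\ G\in\mathcal G,\ \|\Delta G\|\le1\Big\}.
\end{equation}

Define a kernel $\varphi\ge0$ by $\sum_k\varphi(k)z^k=B^{-2}z^{1-B}(1+z+\dots+z^{B-1})^3$. For a sequence $a$ on $\ZZ$, put $G_a(k)=\sum_la(l)\varphi(k-Bl)$. Multiplying the generating function by $(1-z)^2/z$ shows that $\Delta G_a(k)=B^{-2}\Delta a(\lfloor k/B\rfloor)$. For $a\in\mathcal G$, we have $G_a\in\mathcal G$, and summation by parts gives
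\begin{equation}\label{eq: coarse}
\sum_{k\ge1}G_a(k)\Delta p(k)=B^{-2}\sum_{l\ge1}a(l)\Delta q_1(l).
\end{equation}
This proves the first assertion, by induction on $j$.

Put $x_l=Bl+(B-1)/2$. Both $\sum_l\varphi(k-Bl)$ and $\sum_l(x_l-k)\varphi(k-Bl)$ are periodic in $k$ and, by the identity for $\Delta G_a$, affine. They are thus constant, and equal $1$ and $0$ because $\varphi$ has sum $B$ and is symmetric about $x_0$. Hence $\sum_lL(x_l)\varphi(k-Bl)=L(k)$ for every affine $L$.

Let $G$ be admissible in \eqref{eq: dual}, and set
$$e_l=4B\sum_{|i-x_l|\le6B}|\Delta G(i)|,\qquad a(l)=(G(x_l)-3e_l)_+.$$
We claim that for every $k$,
\begin{equation}\label{eq: sandwich}
0\le G(k)-G_a(k)\le4\sum_l\varphi(k-Bl)e_l.
\end{equation}
Let $L$ be the affine function equal to $G$ at $k$ and $k+1$. On $[k-4B,k+4B]$ we have $|G-L|\le e_*:=4B\sum_{|i-k|\le4B}|\Delta G(i)|$, and in particular $L+e_*\ge0$. If $\varphi(k-Bl)>0$, then $|x_l-k|\le2B$, so that $e_*\le e_l$ and
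$$\tfrac12(G(k)+e_*)\le L(x_l)+e_*\le\tfrac32(G(k)+e_*).$$
If $G(k)<e_*$, then $G(x_l)\le3e_*$ and $a(l)=0$ for all such $l$. If $G(k)\ge e_*$, then $L(x_l)\ge0$ and $a(l)\le L(x_l)$ for all such $l$. In both cases $G_a(k)\le G(k)$. The other inequality in \eqref{eq: sandwich} follows from $a(l)\ge L(x_l)-4e_l$.

Since $\varphi(0)a(l)\le G(Bl)$, we have $a\in\mathcal G$. Each window defining $e_l$ has at most $13B$ points, and each point lies in at most 13 windows, so $\sum_le_l^2\le52^2B^3$. By \eqref{eq: sandwich} and Jensen's inequality, $\|G-G_a\|\le208B^2$. Also, $|a(l)-G(x_l)|\le3e_l$ and $|G(x_{l+1})-2G(x_l)+G(x_{l-1})|\le e_l$, whence $\|\Delta a\|\le676B^{3/2}\le B^2/4$. Writing $G=(G-G_a)+G_a$ in \eqref{eq: dual} and using \eqref{eq: coarse}, we obtain
$$D(p)\le208B^2\|(\Delta p)_-\|+D(q_1)/4.$$
Iteration gives $D(p)\le C\sum_j4^{-j}\|(\Delta q_j)_-\|$, and the Cauchy--Schwarz inequality completes the proof. \hfill$\Box$

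\begin{lemma}\label{lem: poisson}
Suppose that the subsamples of Section \ref{sec: tests} are drawn from an unlimited supply of observations, and condition on the weights $w_i$. Estimators with different indices $i$ are independent. If $g$ is entire of exponential type and real on $\RR$, then
$$\EE\hat g_i=g(\xi_i),\qquad\EE\hat g_i^{\,2}=\sum_{l\ge0}\frac{g^{(l)}(\xi_i)^2}{l!}\Big(\frac{V_i}{w_i}\Big)^l.$$
\end{lemma}

\noindent\textbf{Proof:} Different indices use either different subsamples, or the points of one Poisson process in disjoint sets. This gives independence. The generating functional of a Poisson process yields
$$\EE\Big[\sum_ls^lE_{i,l}\sum_{l'}t^{l'}E_{i,l'}\Big]=\exp\big((s+t)\xi_i+stV_i/w_i\big).$$
Both formulas follow by comparing coefficients and applying Taylor's formula to $g$ and its derivatives. The interchanges are justified because $|g^{(l)}(0)|$ grows at most geometrically and the subsample size has all exponential moments. \hfill$\Box$

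\medskip

The next function is built from a classical entire analogue of the Chebyshev polynomials.

\begin{lemma}\label{lem: chi}
For $\tau\ge1$, there is an entire function $\chi$ of exponential type at most $8\tau$ such that $0<\chi\le e^{6\tau^2}$ on $\RR$ and, for $x\ge0$,
$$\chi(x)\le\min\big(2,(\tau^3x)^{-3}\big),\qquad\chi(-x)\ge\tfrac1{10}+\tau^3\min(x,\tau).$$
\end{lemma}

\noindent\textbf{Proof:} Put
$$g(x)=\frac{\sin\big(\tau\sqrt{x(x+\tau)}\big)}{\tau\sqrt{x(x+\tau)}},\qquad\chi(x)=\tau^3\int_x^\infty g(s)^8ds.$$
The function $g$ is entire of type $\tau$ and symmetric about $-\tau/2$. For $x\ge0$, $g(x)^8\le\min(1,(\tau^3x)^{-4})$, which gives the bound on $\chi(x)$. On $[0,1/(2\tau^3)]$ we have $g\ge\sin1$, so $\chi(0)\ge(\sin1)^8/2\ge1/10$. On $[-\tau,0]$ we have $1\le g\le e^{\tau^2/2}$. This gives the bound on $\chi(-x)$, as well as $\chi\le8/3+\tau^4e^{4\tau^2}\le e^{6\tau^2}$. \hfill$\Box$

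\begin{lemma}\label{lem: rational}
Let $A$ exceed a large absolute constant, let $Y\ge3$ and $\tau^2=Y\log Y$, and assume that $\Lambda=A/\tau^3\ge2$. There are an integer $1\le m\le C\log\Lambda\,\min(\log\Lambda,\log Y)$ and entire functions $P,Q$, of exponential types at most $16\tau+1$ and $1$, such that on $\RR$
$$0\le P\le2^me^{13\tau^2},\qquad(4A^3)^{-m}\le Q\le2^{m+1}.$$
Moreover, $P/Q\le4$ on $[0,\infty)$, and $P(x)/Q(x)\ge\min(A^2x^2,Y)/200$ for $x\le-1/A$.
\end{lemma}

\noindent\textbf{Proof:} Put $L=\min(\Lambda^2,Y)$, $s=\lceil\log_9L\rceil$, and $t_l=2^l/(4A^3)\le1$ for integers $0\le l\le\log_2(4\Lambda^2)$. Let $m$ be the degree of $q(y)=\prod_l(t_l+y)^{2s}$. It satisfies the stated bound, and in particular $m\le A^2$. Define
$$y(x)=\frac12\int_0^{(x+1/A)/A^2}\frac{\sin u}{u}\,du,\qquad Q=q(y)+q(-y),\qquad P=L\chi^2q(-y),$$
with $\chi$ from Lemma \ref{lem: chi}. The function $y$ has type $A^{-2}$, is bounded by 1 on $\RR$, and has the sign of $x+1/A$. As a polynomial in $y$, $Q$ is even with nonnegative coefficients, so $Q\ge q(0)\ge t_0^m$. The assertions on types and bounds follow, using $L\le\tau^2$.

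If $0\le x\le\Lambda^2/A$, then $t_0\le y\le4\Lambda^2t_0$, so $t_l\le y\le2t_l$ for some $l$. Hence $q(-y)/q(y)\le9^{-s}\le1/L$ and $P/Q\le\chi^2\le4$. If $x\ge\Lambda^2/A=\Lambda/\tau^3$, then $P/Q\le L\chi^2\le L\Lambda^{-6}\le1$.

If $x\le-1/A$, then $q(-y)\ge q(y)$ and $P/Q\ge L\chi^2/2$. This is at least $Y/200$ if $L=Y$, and at least $\min(A^2x^2,\tau^8)/2$ if $L=\Lambda^2$. Since $\tau^8\ge Y$, the lemma follows. \hfill$\Box$

\subsection{Proofs of the main results}

\noindent\textbf{Proof of Theorem \ref{theo: bound}:} For finite $S$, define $\ell$ by $e^{8\ell}=c^{-2/3}/(S\log S)$. Let $\ell_0$ be a large absolute constant and $S_0=6d_0$. Choose $c_0$ so that $\ell\ge\ell_0$ whenever $S\le S_0$ and $c\le c_0$.

Since $\beta_{n,S}(c)$ is nonincreasing in $S$, we may assume that $\ell\ge\ell_0$ and that either $S=2$ or $S\ge S_0$. Indeed, $\Psi(S,c)\le C\Psi(2,c)$ for $S<S_0$. If $S=\infty$ or $\ell<\ell_0$, we replace $S$ by the largest $S'$ for which $\ell\ge\ell_0$, and then $\Psi(S',c)\ge S'\log S'\ge\kappa c^{-2/3}\ge\kappa\Psi(S,c)$.

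Take $d$ as in Lemma \ref{lem: reduction}, $\lambda$ as in Lemma \ref{lem: extremal}, and $r,\eps$ as in Lemma \ref{lem: measure}. Set
$$K=\lceil e^{4\ell}S\log S\rceil,\quad N=2K,\quad b=\frac1{20K^{3/2}},\quad M=bN^2=\frac{\sqrt K}5,\quad a=be^{-3\ell}.$$
Because $\log K\ge\max(\log S,\ell)$ and $r\ge\kappa\ell\min(\log S,\ell)$, we have
\begin{equation}\label{eq: exponent}
\kappa\Psi(S,c)\le rd\log K\le C\ell^3S\log S\le K/2.
\end{equation}
Suppose that $\beta_{n,S}(c)>\alpha+\delta$ with $\delta>0$ and $n$ large. By \eqref{eq: exponent}, it suffices to show that $\delta\le K^{-rd/4}$.

Let $F$ be given by Lemma \ref{lem: reduction}. From $K\le2c^{-2/3}e^{-4\ell}$ we get $a\ge ce^{3\ell}/60$. If at least $de^{-5\ell}$ coordinates of $x\in[-M,M]^d$ are at most $-a$, then $\|x_-\|\ge c\sqrt d\,e^{\ell/2}/60$, and so $F(x)\ge\delta$.

We first lower the degree of $F$. In any one variable, its Taylor polynomial of degree $K-1$ has error at most $M^K/\sqrt{K!}\le(e/25)^{K/2}\le e^{-K}$. The de la Vall\'ee Poussin operator on $C[-M,M]$ has norm at most 3, fixes polynomials of degree at most $K$, and takes values in polynomials of degree at most $N$. Applying it in each variable in turn gives a polynomial $\widetilde F$ such that, on $[-M,M]^d$,
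$$|F-\widetilde F|\le4e^{-K}\sum_{i<d}3^i\le e^{-K/2}\le K^{-rd}.$$
We may assume that $\delta>4K^{-rd}$. Then $R=\delta/2-\widetilde F$ satisfies the assumptions of Lemma \ref{lem: extremal}, and $R\ge\delta/4$ on $[0,M]^d$. Evaluating $\cL$ at constant functions shows that
\begin{equation}\label{eq: Philow}
\Phi\ge2^{-d/2}\delta/4.
\end{equation}

Let $u_i$ be the projection of $h_i$ in $L^2(\mu)$ on the polynomials of degree less than $r$, and let $v_i=h_i-u_i$. By Lemma \ref{lem: measure}(iii),
$$\|u_i\|_\mu^2=\langle u_i,h_i\rangle_{\mu_0}+\langle u_i,h_i\rangle_{\mu_1}\le\|u_i\|_\mu(\|h_i\|_{\mu_0}+\eps),$$
so $\|u_i\|_\mu\le\|h_i\|_{\mu_0}+\eps$. Write $\Phi=\sum_J\cL_J$, where $\cL_J$ has argument $v_i$ for $i\in J$ and $u_i$ for $i\notin J$. We claim that
\begin{equation}\label{eq: lowterms}
\sum_{|J|<d/2}|\cL_J|\le0.9\,\Phi.
\end{equation}
For $d=2$, the only term is at most $\Phi\|u_1\|_\mu\|u_2\|_\mu\le\Phi(\Sigma/2+3\eps)$, and $\Sigma\le3/2$. For $d\ge d_0$, the left-hand side is at most
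$$\Phi\sum_J4^{|J^c|-d/2}\prod_{i\notin J}\|u_i\|_\mu=\Phi\prod_{i=1}^d\frac{1+4\|u_i\|_\mu}2\le\Phi\Big(\frac{1+4\sqrt{\Sigma/d}+4\eps}2\Big)^d,$$
and $\Sigma\le d/36$. This proves \eqref{eq: lowterms}.

Now let $|J|\ge d/2$. Each $u_i$ and $v_i$ has $L^1(\mu)$-norm at most $\sqrt2$, and each $v_i$ is orthogonal to constants. Hence replacing $R$ by $-F$ changes $\cL_J$ by at most $2^{d/2}K^{-rd}$. For smooth $g$, Taylor's formula and Lemma \ref{lem: measure}(i) give
$$|\langle g,v_i\rangle_\mu|\le\sqrt2\,b^r\sup_{[0,M]}|g^{(r)}|.$$
We apply this in each variable $i\in J$ and use the derivative bound of Lemma \ref{lem: reduction}. Since $r|J|\le K$ and $b\sqrt K\le1/K$,
$$|\cL_J|\le2^{d/2}\Big(K^{-rd}+b^{r|J|}\sqrt{(r|J|)!}\Big)\le2^{d/2+1}K^{-rd/2}.$$
Summing over these $J$ and using \eqref{eq: Philow} and \eqref{eq: lowterms}, we conclude that $\delta\le80\cdot4^dK^{-rd/2}\le K^{-rd/4}$. \hfill$\Box$

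\medskip

\noindent\textbf{Proof of Theorem \ref{theo: test}:} It suffices to show that, for a suitable $t$, the infimum of $\EE_pU$ over the alternative exceeds its supremum over the null by $e^{-C\Psi(S,c)}-o(1)$. Since $|U|\le1$, we may discard events whose probability tends to zero uniformly in $p$.

The total size of the subsamples is Poisson with mean $0.3n$, so we may assume an unlimited supply of observations. For each $j$, the variances of the $\hat V_{(j,k)}$ sum to at most $18/\lfloor n/2\rfloor$. By Chebyshev's inequality, $V_i\le w_i$ for all inner $i$, except with probability at most $Cn^{-1}\sum_jm_j^{2/3}\le Cn^{-1/3}$. We condition on weights with this property. For each $j$ the inner weights $w_i$ sum to at most 7, so
\begin{equation}\label{eq: weights}
\sum_{i\text{ inner}}\omega_i\le10.
\end{equation}
By Lemma \ref{lem: scales}, all $\xi_i$ are nonnegative under the null, and in general $\sum_i\omega_i(\xi_i)_-^2\ge\kappa nD(p)^2$. We fix $C_0$ so that under the alternative
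\begin{equation}\label{eq: signal}
\sum_i\omega_i(A\xi_i)_-^2\ge10^5.
\end{equation}

Consider first the statistic \eqref{eq: W1}. Whenever it is used, $\Psi(S,c)\ge\kappa c^{-2/3}$. By Lemma \ref{lem: chi}, $f\le2$ on $[0,\infty)$ and $f(x)\ge(Ax)_-^2/20$ on $\RR$. A convex pmf $q$ satisfies $\sum_kk(k+1)\Delta q(k)=2$, so under the null
$$\sum_{i\text{ outer}}\omega_i\xi_i^2\le\sum_j4^{-j}m_j\big(2m_j^{-2/3}\big)^2\le Cn^{-1/3}.$$
Let $\vartheta=\EE W\ge0$. By Lemma \ref{lem: poisson}, \eqref{eq: weights} and \eqref{eq: signal}, $\vartheta\le21$ under the null for large $n$, and $\vartheta\ge5000$ under the alternative.

Since $f\ge0$ and $f''=A^2\chi$, we have $f'^2\le2f\sup f''$, and Bernstein's inequality bounds the higher derivatives. Lemma \ref{lem: poisson} thus gives $\mathrm{Var}\,\hat f_i\le e^{C\tau^2}(1+f(\xi_i))$ for inner $i$. For outer $i$ it gives $\mathrm{Var}\,\hat{f^\circ}_i=4A^4\xi_i^2V_i+2A^4V_i^2$, where $V_i\le4$ and $\sum_{i\text{ outer}}\omega_iV_i\le8$. By independence,
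$$\mathrm{Var}\,W\le H(1+\vartheta),\qquad H=\exp(CA^{2/3})\ge1000.$$
Take $t=100H$. If $\vartheta\le t/2$, then $|W-tU|\le(W-\vartheta)^2/(2t)$, so $|t\EE U-\vartheta|\le(1+\vartheta)/200$. If $\vartheta>t/2$, then $\PP(W<\vartheta/2)\le8H/\vartheta\le0.16$, so $\EE U\ge0.84/4-0.16=0.05$. Hence $t\EE U\le22$ under the null and $t\EE U\ge4000$ under the alternative. The gap is at least $\exp(-Cc^{-2/3})$, as required.

Consider now the statistic \eqref{eq: W2}. We have $|I|\le2S$, all indices in $I$ are inner for large $n$, and $\xi_i\ge0$ for $i\notin I$ whenever $p\in\mathcal P_S$. By Lemma \ref{lem: poisson},
$$\EE W=\Big(\sum_{i\in I}\Big(\omega_i+\frac1S\Big)\frac{P(\xi_i)}{Q(\xi_i)}-100\Big)\prod_{i\in I}Q(\xi_i).$$
Under the null, the sum is at most $48$. Under the alternative, it is at least $Y/(200S)=500$ if $(A\xi_i)_-^2\ge Y$ for some $i$. Otherwise it is at least $(10^5-10)/200$, by \eqref{eq: weights} and \eqref{eq: signal}. Thus $\EE W\le0$ under the null, and $\EE W\ge\zeta:=(4A^3)^{-2Sm}$ under the alternative.

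By Lemmas \ref{lem: poisson} and \ref{lem: rational} and Bernstein's inequality, $\EE W^2\le H:=\exp(C(Y\log Y+Sm))$. With $t=4H/\zeta$, we get $|t\EE U-\EE W|\le H/t=\zeta/4$, so the gap is at least $\zeta^2/(8H)$. Finally, $\log A\le C\max(\log\Lambda,\log Y)$, whence
$$\log(8H/\zeta^2)\le C(Y\log Y+Sm\log A)\le CS\log S\log^2\Lambda\le C\Psi(S,c).$$
The last inequality holds because $2\le\Lambda\le Cc^{-1}(S\log S)^{-3/2}$. \hfill$\Box$

\medskip

\noindent\textbf{Proof of Theorem \ref{theo: LS}:} Fix $c'\in(c,1)$ and a large integer $S$. Choose $\epsilon_n$ with $n^{-1/2}\ll\epsilon_n\ll v_n$; for the second test, any admissible $(v_n)$ may be used here. With $u=\psi_1/\sqrt6$, draw the sample from
$$p^{(n)}=(1-\epsilon_n)\mathcal T_{S+1}+\frac{\epsilon_n}S\sum_{k=2}^{S+1}\mathcal T_k-\frac{c}{\sqrt n}\,u.$$
For large $n$ this is a pmf bounded by $2/S$. Since $\langle p^{(n)},u\rangle=-c/\sqrt n$, we have $D(p^{(n)})\ge c/\sqrt n$.

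For $2\le k\le S+1$, $\Delta p^{(n)}(k)\gg n^{-1/2}$. So $p_n+\langle p_n,u\rangle_-u$ is a convex pmf with probability tending to one, and on that event
\begin{equation}\label{eq: Tn}
T_n\le c+\sqrt n\,|\langle p_n-p^{(n)},u\rangle|.
\end{equation}
The last term has second moment at most $2/S$. Moreover, $\|\hat p_n-\mathcal T_{S+1}\|\le\|p_n-\mathcal T_{S+1}\|=o_{\PP}(v_n)$. Hence, with probability tending to one, $S_n=S$ and both tests use the cone of all convex vectors on $\{0,\dots,S+1\}$. The conditional law of the distance from $g_n$ to this cone converges in probability to that of $\|g_0-\tilde g_0\|$. Here $g_0$ is the Gaussian vector obtained by replacing $p_n$ with $\mathcal T_{S+1}$, and $\tilde g_0$ is its projection on the cone.

We show that $\|g_0-\tilde g_0\|\to1$ in probability as $S\to\infty$. The variable $\|g_0\|^2$ has mean $1-O(1/S)$ and variance $O(1/S)$. Let $Z$ be the maximum of $|J|^{-1/2}|\sum_{k\in J}g_0(k)|$ over all intervals $J$. Each of these normalized sums has variance at most $2/S$, so $Z=O_{\PP}(\sqrt{\log S/S})$. The domain of a convex unit vector $h$ splits into at most four intervals on which $h$ has constant sign and $|h|$ is monotone. Abel summation on each of them gives
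$$\langle h,g_0\rangle\le4Z\Big(\sum_{i=1}^{S+2}(\sqrt i-\sqrt{i-1})^2\Big)^{1/2}\le CZ\sqrt{\log S}.$$
Since $\|\tilde g_0\|^2=\langle\tilde g_0,g_0\rangle$, it follows that $\|\tilde g_0\|\to0$ in probability.

Thus, for $S$ large and fixed, the critical value exceeds $c'$ with probability tending to one. By \eqref{eq: Tn}, the upper limit of the power at $p^{(n)}$ is at most $2/(S(c'-c)^2)$. As $S$ is arbitrary, the theorem follows. \hfill$\Box$

\end{document}
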